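\documentclass{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\begin{document}
\title{Stable Distributed Filtering over Switching Undirected Networks with One Short Message per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed filtering of an $n$-dimensional linear Gaussian system when each node broadcasts once per sample. Iqbal, Kumar, and S\"arkk\"a state that their ADMM filter, which sends $Ln+n(n+1)/2$ numbers per sample in $L$ sub-iterations, is asymptotically unbiased on a static connected network. We show that this can fail for unstable systems, and we construct a different filter with a stronger guarantee. On any deterministic sequence of undirected graphs, it has exponentially decaying bias and bounded mean-square error whenever any distributed estimator has bounded error at every node. A node needs only the system matrix, its own measurement matrix, a common clock, and a common step size. If the spectral radius is at most one, a message has $d$ numbers, where $d$ is the size of the largest Jordan block on the unit circle. Otherwise the filter is randomized and a message has at most $n+1$ numbers. We also prove that $d$ is the minimum for linear messages and uniformly exponentially stable linear receivers of any finite order, whose bounded coefficients may depend on time and on the current link but not on past links.
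\end{abstract}

\section{Introduction}

The Kalman filter \cite{kalman} assumes that all measurements reach one processor. In a sensor network, each node sees part of the state and learns the rest from its neighbors. The links are often intermittent, and transmission is costly. It is therefore natural to ask how little the nodes can send while keeping all estimation errors bounded.

Distributed Kalman filtering (DKF) combines a local prediction with a consensus-based correction \cite{olfati}. In \cite{ryu}, the correction is computed by dual ascent. In \cite{iqbal}, it is computed by a variant of the alternating direction method of multipliers (ADMM) that exchanges only primal variables. The main result, \cite[Theorem~4]{iqbal}, asserts asymptotic unbiasedness for an observable system on a static connected graph. Consensus on information \cite{battistelli} is mean-square stable with one exchange per sample, but sends $n+n(n+1)/2$ numbers. The filters in \cite{qian,battilotti} approach centralized accuracy by using many exchanges per sample.

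For switching networks, the observer in \cite{wangmorse} uses several exchanges per sample and needs a connected graph at every time. The observers in \cite{liuhuang,zhang} allow jointly connected graphs and exchange full estimates once per sample, under marginal stability conditions on the system. The observer in \cite{mitra} covers arbitrary dynamics and directed graphs. It sends full estimates with freshness counters, and it relies on a state decomposition built from all the sensor models. Designs based on the Jordan form are given in \cite{fattore} for static graphs.

Let $d$ be the size of the largest Jordan block of the system matrix on the unit circle, with $d=0$ if there is none. Let $n_u$ be the number of eigenvalues of modulus greater than one, counted with multiplicity. This paper makes the following contributions:
\begin{itemize}
\item We give a counterexample to \cite[Theorem~4]{iqbal} for every $L$ and all admissible design parameters (Proposition~\ref{prop}).
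\item We construct a filter that broadcasts $d$ numbers per sample if $n_u=0$. If $n_u>0$, it is randomized and broadcasts $d+n_u+1\le n+1$ numbers. On deterministic sequences of undirected graphs, it has exponentially decaying bias and bounded mean-square error under a condition that is necessary for every estimator (Theorem~\ref{main}).
\item We prove that $d$ cannot be reduced for linear messages and uniformly exponentially stable linear receivers of any finite order, with bounded time-varying coefficients that do not depend on past links (Theorem~\ref{lower}).
\item On a static connected network with known global information rate, optional sub-iterations approach the centralized error covariance geometrically. Stability holds for any number of them (Corollary~\ref{cor}).
\end{itemize}
For example, a random walk in any dimension needs one number per sample, and a constant-velocity model in any dimension needs two.

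Several ingredients come from earlier work. Alternating consensus with projections solves distributed linear equations \cite{mou}, and \cite{hybrid} feeds such a solver from local observers. Sending one inner product along a common time-varying direction is the scalarized compression of \cite{scalar}, developed for static equations on fixed graphs. Our update for the unstable modes is a random rank-one version of \cite{battistelli}. Its analysis follows one direction at a time, as in network coding \cite{haeupler}. To our knowledge, the use of one number per Jordan level, the resulting guarantee, and the matching lower bound are new.

\section{Problem Formulation}

A network of $N\ge2$ nodes observes the system
\begin{equation}\label{sys}
x_{t+1}=Fx_t+w_t,\qquad y_{i,t}=H_ix_t+v_{i,t},\qquad t\ge0,
\end{equation}
with $x_t\in\R^n$. The vectors $x_0$, $w_t$, and $v_{i,t}$ are independent and Gaussian. The noises have zero mean and covariances $Q\succ0$ and $R_i\succ0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|e\|_\Omega^2=e^\top\Omega e$.

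At time $t$, the nodes communicate over an undirected graph $\mathcal G_t$ with Laplacian $\mathcal L_t$ and neighbor sets $\mathcal N_{i,t}$. The sequence $(\mathcal G_t)$ is deterministic and unknown to the nodes. A node sends the same message to all its neighbors. Node $i$ knows $F$, $H_i$, the time $t$, and a common step size $\alpha$ with
\begin{equation}\label{step}
\alpha>0,\qquad \alpha\lambda_{\max}(\mathcal L_t)<2\quad\text{for all }t.
\end{equation}
The choice $\alpha=1/N$ is always admissible.

We seek estimates $\xi_{i,t}$ whose errors $e_{i,t}=x_t-\xi_{i,t}$ satisfy
\begin{equation}\label{goal}
\|\E\{e_{i,t}\}\|\le c\sigma^t,\qquad \sup_t\E\{\|e_{i,t}\|^2\}<\infty
\end{equation}
for every $i$ and some $c<\infty$ and $\sigma\in(0,1)$.

\section{Distributed Kalman Filtering}

Call a set $\mathcal C$ of nodes \emph{detectable} if $F$ and the stacked matrix $(H_i)_{i\in\mathcal C}$ form a detectable pair. We use a single assumption.

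\begin{assumption}\label{ass}
There is an integer $B\ge1$ such that, for every $s\ge0$, each connected component of $\mathcal G_{s+1}\cup\dots\cup\mathcal G_{s+B}$ is detectable.
\end{assumption}

The nodes do not know $B$. The hypotheses of \cite{iqbal}, namely collective observability and a static connected graph, give Assumption~\ref{ass} with $B=1$. We first show that a new correction step is needed even under those hypotheses.

\begin{proposition}\label{prop}
Let $n=1$, and let the graph have edges $\{1,2\}$ and $\{1,3\}$, with $H_1=1$ and $H_2=H_3=0$. Run \cite[Algorithm~1]{iqbal} with $L\ge1$ sub-iterations and any $\alpha_\lambda,\mu>0$ such that $\alpha_\lambda+2\mu<2/\lambda_{\max}(\mathcal L)=2/3$. If $F=3^L$ and nodes $2$ and $3$ start from different estimates, then their biases do not both tend to zero.
\end{proposition}
\begin{proof}
At a node with $H_i=0$, the covariance cancels from the sub-iterations. Indexed by $l$, they read
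\[
\xi_{i,l+1}=\xi_{i,0}-\alpha_\lambda\sum_{r=0}^{l}(\mathcal L\xi_r)_i-\mu(\mathcal L\xi_l)_i,
\]
where $\xi_{i,0}$ is the prediction. Put $\delta_l=\xi_{2,l}-\xi_{3,l}$ and $a=1-\alpha_\lambda-\mu>1/3$. Then $\delta_1=a\delta_0$ and $\delta_{l+1}=a\delta_l+\mu\delta_{l-1}$, so $\delta_L/\delta_0\ge a^L$. The difference of the two estimates is therefore deterministic, and each sample multiplies it by at least $(3a)^L>1$.
\end{proof}

Letting $L\to\infty$ does not remove the problem. After their first step, the sub-iterations preserve the unweighted mean of the local posterior estimates, and the transformation (34) of \cite{iqbal} omits this component. In the example, the limiting filter multiplies a common bias by at least $2F/3$ per sample.

We now prepare the local data for our filter. All nodes use the same real basis, in which
\[
F=\diag(F_s,F_c,F_u),\qquad x=(x^s,x^c,x^u).
\]
The eigenvalues of the three blocks lie inside, on, and outside the unit circle, respectively. Empty blocks are omitted. Since $F_u^{-1}$ is Schur stable, we can choose the basis so that $\|F_u^{-1}\|\le1$.

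For $F_c$, take a real Jordan basis and sort its vectors by their position in the Jordan chains, eigenvectors first. This splits $x^c$ into \emph{levels} $x^1,\dots,x^d$ of dimensions $n_1,\dots,n_d$. The matrix $F_c$ is then block upper triangular, with orthogonal diagonal blocks $S_1,\dots,S_d$. The first $k$ levels span
\[
\mathcal F_k=\ker\psi(F_c)^k,
\]
where $\psi$ is the real monic polynomial that has each distinct eigenvalue of $F_c$ as a simple root.

\begin{lemma}\label{local}
From $F$ and $H_i$ alone, node $i$ can construct square matrices $\Gamma_i^c,\Gamma_i^u$ and, for $t\ge n-1$, linear functions $r^c_{i,t},r^u_{i,t}$ of its last $n$ measurements, such that:
\begin{enumerate}
\item[(a)] $r^c_{i,t}=\Gamma_i^cx_t^c+\eta^c_{i,t}$ and $r^u_{i,t}=\Gamma_i^ux_t^u+\eta^u_{i,t}$, where the noises $\eta$ have zero mean and constant covariance.
\item[(b)] $\Gamma_i^u$ is an orthogonal projector. The matrix $\Gamma_i^c$ is block upper triangular, and its $k$th diagonal block $\Gamma_{i,k}$ is an orthogonal projector that commutes with $S_k$.
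\item[(c)] If $\mathcal C$ is detectable, then $\sum_{i\in\mathcal C}\Gamma_i^u\succ0$, and $\sum_{i\in\mathcal C}\Gamma_{i,k}\succ0$ for every $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal O_i$ be the observability matrix of $(F,H_i)$. Its kernel is $F$-invariant, so it splits as $\mathcal U_i^s\oplus\mathcal U_i^c\oplus\mathcal U_i^u$. Let $\Gamma_i^u$ be the orthogonal projector with kernel $\mathcal U_i^u$. Let $\Gamma_{i,k}$ be the orthogonal projector with kernel
\[
\mathcal U_{i,k}=\{f^k:\ f\in\mathcal U_i^c\cap\mathcal F_k\}.
\]
This subspace is invariant under the orthogonal matrix $S_k$. Hence $\Gamma_{i,k}$ commutes with $S_k$.

On $\mathcal U_i^c$, the linear map $f\mapsto\Gamma_{i,k}f^k$ vanishes whenever $f^{k+1},\dots,f^d$ vanish. It therefore equals $D_{i,k}[f^{k+1};\dots;f^d]$ for some matrix $D_{i,k}$, which we take of least Frobenius norm. Let $[\,0\ \ \Gamma_{i,k}\ \ {-D_{i,k}}\,]$ be the $k$th block row of $\Gamma_i^c$. Then (b) holds and $\Gamma_i^c\mathcal U_i^c=\{0\}$.

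The matrix $\Gamma_i=\diag(0,\Gamma_i^c,\Gamma_i^u)$ annihilates $\ker\mathcal O_i$, and so does $\Gamma_iF^{n-1}$. Thus $\Gamma_iF^{n-1}=Z_i\mathcal O_i$ for some $Z_i$. Set
\[
r_{i,t}=Z_i[y_{i,t-n+1};\dots;y_{i,t}].
\]
By \eqref{sys}, $r_{i,t}-\Gamma_ix_t$ is a fixed linear function of the noises in this window. This proves (a).

For (c), detectability means that $\bigcap_{i\in\mathcal C}\mathcal U_i^u$ and $\bigcap_{i\in\mathcal C}\mathcal U_i^c$ are trivial. The first claim follows. Suppose that $h\ne0$ lies in $\mathcal U_{i,k}$ for all $i\in\mathcal C$. Choose $f_i\in\mathcal U_i^c\cap\mathcal F_k$ with $f_i^k=h$. The $f_i$ agree modulo $\mathcal F_{k-1}$ and do not lie in $\mathcal F_{k-1}$. Hence $\psi(F_c)^{k-1}f_i$ is the same nonzero vector for all $i\in\mathcal C$. It belongs to each $\mathcal U_i^c$, which is a contradiction.
\end{proof}

\section{Distributed Filtering using Short Messages}

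Each node starts from an arbitrary deterministic estimate $\xi_{i,n-1}$ and predicts by $\hat x_{i,t}=F\xi_{i,t-1}$. The stable part needs no correction. We describe the corrections of the other two parts in turn.

For the modes on the unit circle, define a unit vector $g_k(\tau)\in\R^{n_k}$, $\tau\in\R$, as follows. List $\cos j\tau$ and $\sin j\tau$ for the positive integers $j=n_k-1,n_k-3,\dots$, append the entry $1$ if $n_k$ is odd, and normalize. For $h\ne0$,
\[
h^\top g_k(\tau)=e^{-\mathrm i(n_k-1)\tau}\,p(e^{2\mathrm i\tau}),
\]
where $p$ is a nonzero polynomial of degree less than $n_k$. Since $\pi$ is irrational, for every real $\tau$ we obtain
\begin{equation}\label{zeros}
\#\{t\in\mathbb Z:\ h^\top g_k(\tau+t)=0\}<n_k.
\end{equation}
Let $G_t$ be the matrix with $d$ rows for which the $k$th entry of $G_tx^c$ is $(S_k^tg_k(t))^\top x^k$. Node $i$ broadcasts $m_{i,t}=G_t\hat x^c_{i,t}\in\R^d$ and computes
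\begin{equation}\label{crit}
\begin{aligned}
\zeta_{i,t}&=\hat x^c_{i,t}-\alpha G_t^\top\sum_{j\in\mathcal N_{i,t}}(m_{i,t}-m_{j,t}),\\
\xi^c_{i,t}&=\zeta_{i,t}+r^c_{i,t}-\Gamma_i^c\zeta_{i,t}.
\end{aligned}
\end{equation}

For the unstable modes, node $i$ keeps a weight matrix, with $\Omega_{i,n-1}=I$. It draws $\phi_{i,t}$ uniformly from the unit sphere of $\R^{n_u}$, independently of everything else, and sets
\begin{equation}\label{sketch}
\begin{gathered}
\hat\Omega_{i,t}=F_u^{-\top}\Omega_{i,t-1}F_u^{-1},\\
u_{i,t}=\hat\Omega_{i,t}^{1/2}\phi_{i,t},\qquad z_{i,t}=u_{i,t}^\top\hat x^u_{i,t}.
\end{gathered}
\end{equation}
It broadcasts the $n_u+1$ numbers $(u_{i,t},z_{i,t})$. With $\beta_{i,t}=1/(2+2|\mathcal N_{i,t}|)$, the estimate $\xi^u_{i,t}$ is the minimizer of
\begin{multline}\label{cost}
\beta_{i,t}\Big(\|\xi-\hat x^u_{i,t}\|^2_{\hat\Omega_{i,t}}+\sum_{j\in\mathcal N_{i,t}}(u_{j,t}^\top\xi-z_{j,t})^2\Big)\\
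+\|\Gamma_i^u\xi-r^u_{i,t}\|^2.
\end{multline}
The new weight is the matrix of this quadratic function:
\begin{equation}\label{weight}
\Omega_{i,t}=\beta_{i,t}\Big(\hat\Omega_{i,t}+\sum_{j\in\mathcal N_{i,t}}u_{j,t}u_{j,t}^\top\Big)+\Gamma_i^u.
\end{equation}
Since $u_{j,t}u_{j,t}^\top\preceq\hat\Omega_{j,t}$ and $\|F_u^{-1}\|\le1$, induction gives
\begin{equation}\label{two}
0\prec\Omega_{i,t}\preceq2I,\qquad 0\prec\hat\Omega_{i,t}\preceq2I.
\end{equation}
In particular, the minimizer is unique. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[h]
\caption{Filter at node $i$}\label{alg}
\begin{algorithmic}[1]
\State Choose $\xi_{i,n-1}$ and set $\Omega_{i,n-1}=I$.
\For{$t=n,n+1,\dots$}
\State Set $\hat x_{i,t}=F\xi_{i,t-1}$ and form $r_{i,t}$ (Lemma~\ref{local}).
\State Broadcast $m_{i,t}$ and, if $n_u>0$, $(u_{i,t},z_{i,t})$ from \eqref{sketch}.
\State Set $\xi^s_{i,t}=\hat x^s_{i,t}$ and compute $\xi^c_{i,t}$ by \eqref{crit}.
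\State If $n_u>0$, compute $\xi^u_{i,t},\Omega_{i,t}$ by \eqref{cost} and \eqref{weight}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Stability Analysis}

We treat the two corrections separately and then combine them. A linear recursion is \emph{uniformly exponentially stable} (UES) if its transition matrix from time $s$ to time $t\ge s$ has norm at most $c\sigma^{t-s}$, for fixed $c$ and $\sigma<1$.

By \eqref{crit}, the stacked errors on the unit circle obey
\begin{multline}\label{err}
e^c_t=\diag_i(I-\Gamma_i^c)\,(I-\alpha\mathcal L_t\otimes G_t^\top G_t)\\
\times\big((I_N\otimes F_c)e^c_{t-1}+1_N\otimes w^c_{t-1}\big)-\eta^c_t.
\end{multline}

\begin{lemma}\label{ues}
Under \eqref{step} and Assumption~\ref{ass}, the recursion \eqref{err} is UES.
\end{lemma}
\begin{proof}
Group the coordinates by level. The matrix $G_t^\top G_t$ is block diagonal, while $F_c$ and $\Gamma_i^c$ are block upper triangular. Hence \eqref{err} is block upper triangular with bounded coefficients. By variation of constants, it suffices to show that each diagonal block is UES.

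In block $k$, multiply the error of each node at time $t$ by the orthogonal matrix $S_k^{-t}$. By Lemma~\ref{local}(b), the one-step matrix becomes
\begin{equation}\label{factor}
\diag_i(I-\Gamma_{i,k})\,\big(I-\alpha\mathcal L_t\otimes g_k(t)g_k(t)^\top\big).
\end{equation}
Both factors are symmetric, with eigenvalues in $(-1,1]$. Each of them strictly shortens every vector that it does not fix.

Take any $T=nN^2B$ consecutive graphs of the sequence and any real $\tau$. Form the product of the matrices \eqref{factor} for these graphs, using the directions $g_k(\tau+1),\dots,g_k(\tau+T)$. Suppose that it preserves the norm of $h=(h_1,\dots,h_N)$. Then every factor fixes $h$. Thus $\Gamma_{i,k}h_i=0$ for all $i$, and $g_k(\tau+t)^\top(h_i-h_j)=0$ for every edge $\{i,j\}$ of the $t$th graph.

By \eqref{zeros}, a pair with $h_i\ne h_j$ is an edge at fewer than $n$ of these times. So fewer than $nN^2$ of the graphs contain such an edge, and some $B$ consecutive graphs contain none. On each component $\mathcal C$ of their union, the $h_i$ are equal and are annihilated by $\sum_{i\in\mathcal C}\Gamma_{i,k}\succ0$. Therefore $h=0$, and the product has norm less than one.

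This norm is continuous and $2\pi$-periodic in $\tau$, and there are finitely many strings of $T$ graphs. The norms therefore have a common bound below one, which proves the claim.
\end{proof}

The next lemma shows that the random weights are rarely close to singular.

\begin{lemma}\label{inv}
Under Assumption~\ref{ass}, $\sup_{i,t}\E\{\|\Omega_{i,t}^{-1}\|\}<\infty$.
\end{lemma}
\begin{proof}
Put $T=NB$ and $K=2n_u+6$. Since $\Omega_{i,t}\succeq\hat\Omega_{i,t}/(2N)$, the weights have a deterministic positive definite lower bound for $t<n+KT$. Fix a node $i$, a time $t\ge n+KT$, and a unit vector $f$. Define
\[
f_\tau=F_u^{\tau-t}f,\quad a_{j,\tau}=\|f_\tau\|_{\Omega_{j,\tau}},\quad
\chi_{j,\tau}=\frac{|u_{j,\tau}^\top f_\tau|}{a_{j,\tau-1}}.
\]
The vector $\hat\Omega_{j,\tau}^{1/2}f_\tau/a_{j,\tau-1}$ has norm one and is determined by the draws before time $\tau$. By rotational invariance, the $\chi_{j,\tau}$ are independent copies of $\chi$, the modulus of one coordinate of a uniform unit vector. Note that $\chi\le1$ and $\E\{\chi^{-1/2}\}<\infty$. Equation \eqref{weight} gives
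\begin{equation}\label{hop}
\begin{gathered}
a_{j,\tau}\ge\|\Gamma_j^uf_\tau\|,\qquad a_{j,\tau}\ge a_{j,\tau-1}/\sqrt{2N},\\
a_{j,\tau}\ge\chi_{l,\tau}\,a_{l,\tau-1}/\sqrt{2N}\quad(l\in\mathcal N_{j,\tau}).
\end{gathered}
\end{equation}

Split $(t-KT,t]$ into $K$ windows of length $T$, and let $(s,s+T]$ be one of them. Set $\mathcal R_{s+T}=\{i\}$, and obtain $\mathcal R_{\tau-1}$ from $\mathcal R_\tau$ by adding its neighbors in $\mathcal G_\tau$. The set grows at most $N-1$ times. It is therefore constant over one of the $N$ subwindows of length $B$, and no edge of that subwindow leaves it. Hence $\mathcal R_s$ contains a detectable set. By Lemma~\ref{local}(c), some $j\in\mathcal R_s$ has $\|\Gamma_j^uf_s\|\ge\kappa\|f_s\|$, where $\kappa>0$ depends only on the model.

Apply \eqref{hop} along a time-ordered path from $j$ at time $s$ to $i$ at time $s+T$, and then stay at $i$ until time $t$. Since $\|f_s\|\ge\|F_u\|^{-KT}$, we get
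\[
a_{i,t}\ge c_0Y_s,\qquad Y_s=\prod_{\tau=s+1}^{s+T}\prod_{l=1}^N\chi_{l,\tau},
\]
where $c_0>0$ does not depend on $i$, $t$, or $f$. The $K$ variables $Y_s$ are independent, and $\E\{Y_s^{-1/2}\}=(\E\{\chi^{-1/2}\})^{NT}$. Markov's inequality yields
\[
\Pr(\|f\|_{\Omega_{i,t}}\le\epsilon)\le c_1\epsilon^{K/2}.
\]

For $\epsilon\le1$, the unit sphere has an $\epsilon$-net with at most $(3/\epsilon)^{n_u}$ points. If $\|\Omega_{i,t}^{-1}\|\ge\epsilon^{-2}$, then by \eqref{two} some point $f$ of the net has $\|f\|_{\Omega_{i,t}}\le3\epsilon$. A union bound gives $\Pr(\|\Omega_{i,t}^{-1}\|\ge\epsilon^{-2})\le c_2\epsilon^3$. This tail is integrable, uniformly in $i$ and $t$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Consider \eqref{sys} on any deterministic sequence of undirected graphs, and let $\alpha$ satisfy \eqref{step}. The following are equivalent:
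\begin{enumerate}
\item[(i)] Assumption~\ref{ass} holds.
\item[(ii)] Algorithm~\ref{alg} satisfies \eqref{goal} for all initial estimates. The expectations include its random draws.
\item[(iii)] Some distributed estimator has bounded mean-square error at every node. This estimator may be nonlinear, may know all models and graphs in advance, and may use unlimited communication over $\mathcal G_t$ at time $t$.
\end{enumerate}
In Algorithm~\ref{alg}, each node broadcasts $d$ numbers per sample if $n_u=0$, and $d+n_u+1\le n+1$ numbers otherwise.
\end{theorem}
\begin{proof}
The message count and (ii)$\Rightarrow$(iii) are immediate.

\emph{(i)$\Rightarrow$(ii).} The errors $e^s$ obey a UES recursion because $F_s$ is Schur stable, and the errors $e^c$ do so by Lemma~\ref{ues}. The inputs have zero mean and bounded second moments. Thus the means decay exponentially, and Minkowski's inequality bounds the second moments.

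For the unstable part, put $V_t=\max_i\|e^u_{i,t}\|_{\Omega_{i,t}}$ and $\hat e_j=F_ue^u_{j,t-1}+w^u_{t-1}$. The cost \eqref{cost} at $\xi=x_t^u$ equals its nonnegative minimum plus $\|e^u_{i,t}\|^2_{\Omega_{i,t}}$. Using $u_{j,t}u_{j,t}^\top\preceq\hat\Omega_{j,t}$, we find
\[
\|e^u_{i,t}\|^2_{\Omega_{i,t}}\le\tfrac12\max_j\|\hat e_j\|^2_{\hat\Omega_{j,t}}+\|\eta^u_{i,t}\|^2.
\]
By \eqref{sketch} and \eqref{two}, $\|\hat e_j\|_{\hat\Omega_{j,t}}\le V_{t-1}+\sqrt2\|w^u_{t-1}\|$. Therefore
\begin{equation}\label{V}
V_t\le2^{-1/2}V_{t-1}+\|w^u_{t-1}\|+\max_i\|\eta^u_{i,t}\|.
\end{equation}
Let $\bar V_t$ solve \eqref{V} with equality, starting from $V_{n-1}$. It has bounded second moment and is independent of the draws, while $\Omega_{i,t}$ depends only on the draws. Hence
\[
\E\{\|e^u_{i,t}\|^2\}\le\E\{\|\Omega_{i,t}^{-1}\|\}\,\E\{\bar V_t^2\},
\]
which is bounded by Lemma~\ref{inv}.

Given the draws, the errors obey a linear recursion with zero-mean inputs. Their conditional means obey the same recursion without noise, so \eqref{V} applies to them with the last two terms removed. It follows that
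\[
\|\E\{e^u_{i,t}\}\|\le c\,2^{-t/2}\,\E\{\|\Omega_{i,t}^{-1}\|^{1/2}\},
\]
and Lemma~\ref{inv} completes the proof of \eqref{goal}.

\emph{(iii)$\Rightarrow$(i).} Suppose that (i) fails. For every $B$, some window $(s,s+B]$ has a component $\mathcal C$ that is not detectable. There is then a complex unit vector $f$ with $Ff=\lambda f$, $|\lambda|\ge1$, and $H_jf=0$ for $j\in\mathcal C$. Let $q=\lambda_{\min}(Q)$. Since $\mathrm{Re}(ff^*)\preceq I$, we may write $w_\tau=w'_\tau+w''_\tau$ with independent centered Gaussian terms, where $w'_\tau$ has covariance $q\,\mathrm{Re}(ff^*)$.

The contribution of $w'_s,\dots,w'_{s+B-1}$ to the state stays in the span of $\mathrm{Re}f$ and $\mathrm{Im}f$. It affects no measurement up to time $s$ and no measurement of $\mathcal C$ in the window. These are the only measurements that can reach a node of $\mathcal C$ by time $s+B$. The contribution is thus independent of the rest of that node's error. The mean-square error at time $s+B$ is therefore at least
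\[
q\sum_{k=0}^{B-1}\|F^kf\|^2\ge qB.
\]
Since $B$ is arbitrary, (iii) fails.
\end{proof}

Theorem~\ref{main} does not assert that the error is small. If more communication is available, accuracy can be improved by consensus on measurements, as in \cite{olfati,qian}. Applying it to the residuals of Algorithm~\ref{alg} preserves stability for any number of sub-iterations.

Let the graph be static and connected, and let the set of all nodes be detectable. Suppose that node $i$ also knows $R_i$, $Q$, $N$, and $J=\sum_jJ_j$, where $J_j=H_j^\top R_j^{-1}H_j$. Let $P$ be the steady-state posterior covariance of the centralized Kalman filter. Put $W=I-\alpha\mathcal L$ and $\varrho=\|W-1_N1_N^\top/N\|<1$. With $2\ell$ further exchanges of $n$-vectors per sample, the nodes compute
\begin{equation}\label{refine}
\begin{aligned}
\bar\xi_t&=(W^\ell\otimes I)\xi_t,\\
p_{j,t}&=NH_j^\top R_j^{-1}(y_{j,t}-H_j\bar\xi_{j,t}),\quad \bar p_t=(W^\ell\otimes I)p_t,\\
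\check x_{i,t}&=(I-PJ)F\check x_{i,t-1}+P(J\bar\xi_{i,t}+\bar p_{i,t}),
\end{aligned}
\end{equation}
from deterministic initial values.

\begin{corollary}\label{cor}
In this setting, $\check x_{i,t}$ satisfies \eqref{goal} for every $\ell\ge0$. Moreover, with $c$ independent of $\ell$,
\[
\limsup_{t\to\infty}\big\|\E\{(x_t-\check x_{i,t})(x_t-\check x_{i,t})^\top\}-P\big\|\le c\varrho^{2\ell}.
\]
\end{corollary}
\begin{proof}
Under detectability and $Q\succ0$, the matrix $(I-PJ)F$ is Schur stable. Moreover, the error second moments of both the Kalman estimate $x_t^*$ and the steady-state filter
\[
\tilde x_t=(I-PJ)F\tilde x_{t-1}+P\sum_jH_j^\top R_j^{-1}y_{j,t}
\]
tend to $P$ \cite{anderson}. The difference $\check x_{i,t}-\tilde x_t$ obeys the same stable recursion, with input
\[
P\Big(\bar p_{i,t}-\frac1N\sum_jp_{j,t}+\sum_jJ_j(\bar\xi_{i,t}-\bar\xi_{j,t})\Big).
\]
This input is linear in $e_t$ and the measurement noise, with coefficients of norm $O(\varrho^\ell)$. By Theorem~\ref{main}, its mean decays exponentially and its second moment is $O(\varrho^{2\ell})$. This gives \eqref{goal} and $\limsup_t\E\{\|\check x_{i,t}-\tilde x_t\|^2\}=O(\varrho^{2\ell})$.

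The error $x_t-x_t^*$ is orthogonal to every square-integrable function of the measurements up to time $t$ and the draws. Applied to $\tilde x_t-x_t^*$, this shows that $\tilde x_t-x_t^*\to0$ in mean square. Applied to $\check x_{i,t}-x_t^*$, it gives the stated bound.
\end{proof}

\section{Lower Bound on the Message Size}

We now show that $d$ numbers are needed even in a very favorable network. A node without a sensor has one neighbor, which knows the state exactly and broadcasts $G_tx_t$. In this section, $G_t\in\R^{b\times n}$ is arbitrary. There is no noise, so $x_t=Fx_{t-1}$.

The link is present at the \emph{contact times} $t\in\T$, and the other times are \emph{idle}. Call $\T$ \emph{$B$-syndetic} if there are no $B$ consecutive idle times, and \emph{syndetic} if this holds for some $B$. A \emph{linear receiver} has a memory $X_t$ of any fixed finite dimension and computes
\begin{equation}\label{rec}
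X_t=\begin{cases}A_tX_{t-1},&t\notin\T,\\ A'_tX_{t-1}+K_tG_tx_t,&t\in\T,\end{cases}\qquad \xi_t=C_tX_t.
\end{equation}
The sequence $(A_t,A'_t,K_t,G_t,C_t)$ is bounded and does not depend on $\T$. Let $\Phi_\T(t,s)$ be the transition matrix of \eqref{rec}. The receiver is \emph{reliable} if, for every syndetic $\T$, there are $c$ and $\sigma<1$ such that
\begin{equation}\label{rel}
\begin{aligned}
\|\Phi_\T(t,s)\|&\le c\sigma^{t-s},\\
\|x_t-\xi_t\|&\le c\sigma^{t-s}(\|x_s\|+\|X_s\|)
\end{aligned}
\end{equation}
for all $t\ge s$ and all values of $x_s$ and $X_s$.

\begin{theorem}\label{lower}
Every reliable linear receiver has $b\ge d$. If $n_u=0$, there is a reliable linear receiver with $b=d$.
\end{theorem}

The proof combines Birkhoff's recurrence theorem for minimal systems \cite{furstenberg} with a time-varying form of the internal model principle \cite{francis}. We derive what we need from each.

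\begin{proof}
For the second claim, run Algorithm~\ref{alg} on two nodes with $H_1=I$, $H_2=0$, and $\alpha=1/2$. Then $\Gamma_1^c=I$ and $\Gamma_2^c=0$. Without noise, the error $e_1^c$ stays zero, and node $2$ has the form \eqref{rec} with $X_t=\xi_{2,t}$. Lemma~\ref{ues} and the stability of $F_s$ give \eqref{rel}.

For the first claim, suppose that a reliable receiver has $b<d$.

\emph{Step 1: Recurrent coefficients.} For each $B$ there is an integer $q\ge2$ such that \eqref{rel} holds with $c=q$ and $\sigma=1-1/q$, for all $B$-syndetic sets and all $t\ge s\ge q$. Otherwise, each $q$ has a violation on a finite interval that starts at time $q$ or later. Keep infinitely many of these intervals, pairwise separated. Copy the contacts inside them, and make every other time a contact. The resulting set is $B$-syndetic, and \eqref{rel} fails on it for every $(c,\sigma)$.

Consider the two-sided sequences that are pointwise limits of shifts of the coefficient sequence, with the shift tending to $+\infty$. They form a nonempty compact set, invariant under the shift $\theta$. Let $\mathcal M$ be a minimal nonempty closed invariant subset. By passing to the limit, every $\omega\in\mathcal M$ satisfies \eqref{rel} for all integers $t\ge s$, with constants that depend only on $B$.

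Let $O$ be a nonempty open subset of $\mathcal M$. By minimality its shifts cover $\mathcal M$, and by compactness finitely many do. Hence, for every $\omega\in\mathcal M$, the set $\{t:\theta^t\omega\in O\}$ of \emph{visits} to $O$ is syndetic.

Every object below is a function of $\omega\in\mathcal M$. Its value at time $t$ for $\omega$ equals its value at time $0$ for $\theta^t\omega$.

\emph{Step 2: An internal model.} Work over $\mathbb C$, and let $\lambda$ be an eigenvalue with $|\lambda|=1$ and a Jordan block of size $d$. Multiplying $x_t$ and $X_t$ by $\lambda^{-t}$ divides $F$, $A_t$, and $A'_t$ by $\lambda$ and preserves \eqref{rel}. So we may assume that there are independent vectors $f_1,\dots,f_d$ with $Ff_k=f_k+f_{k-1}$, where $f_0=0$. On their span, $F$ is invertible and its negative powers grow polynomially. Define
\[
\pi_k(t)=\sum_{s\le t}\Phi_{\mathbb Z}(t,s)K_sG_sF^{s-t}f_k.
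\]
This is the memory when $x_t=f_k$ and the link has always been present. The series converges uniformly, so $\pi_k(t)$ is uniformly bounded and continuous in $\omega$. With $\nu_k(t)=K_tG_tFf_k$, we have
\begin{align}
A'_t\pi_k(t-1)&=\pi_k(t)+\pi_{k-1}(t)-\nu_k(t),\label{on}\\
A_t\pi_k(t-1)&=\pi_k(t)+\pi_{k-1}(t)+\delta_k(t),\label{off}
\end{align}
where \eqref{off} defines $\delta_k(t)$.

Started from $(x_s,X_s)=(f_k,\pi_k(s))$, the receiver has $\xi_t=x_t$ for every $t\ge s$ and every choice of contacts in $(s,t]$. To see this, start instead at time $s'<s$ from $(F^{s'-s}f_k,0)$, with contacts throughout $(s',s]$. The contacts are then $(t-s+1)$-syndetic, and letting $s'\to-\infty$ in \eqref{rel} proves the assertion.

It follows that, when $x_s=Ff_k$, both memories $A_s\pi_k(s-1)$ and $\pi_k(s)+\pi_{k-1}(s)$ give exact estimates from time $s$ onward. Subtracting the two trajectories, we get
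\begin{equation}\label{unobs}
C_t\Phi_\T(t,s)\delta_k(s)=0\quad\text{for all $t\ge s$ and all }\T.
\end{equation}

For $0\le k\le d$, let $U_k(t)$ be the span of the vectors
\begin{equation}\label{gen}
\begin{aligned}
&\Phi_\T(t,s)\delta_l(s),&&1\le l\le d,\\
&\Phi_\T(t,s)\pi_l(s),&&1\le l\le k,
\end{aligned}
\end{equation}
over all $s\le t$ and all $\T$. These subspaces increase with $k$. Both $A_t$ and $A'_t$ map $U_k(t-1)$ into $U_k(t)$. By \eqref{off}, an idle step acts modulo $U_{k-1}$ as
\begin{equation}\label{idle}
\pi_k\mapsto\pi_k,\qquad \pi_{k+1}\mapsto\pi_{k+1}+\pi_k,
\end{equation}
where the second relation applies if $k<d$. Also, $U_0(t)\subseteq\ker C_t$ by \eqref{unobs}, whereas $C_t\pi_1(t)=f_1$. Hence $\pi_1(t)\notin U_0(t)$.

\emph{Step 3: The levels stay separated.} The generators \eqref{gen} at time $0$ are continuous in $\omega$. In any nonempty open set, pick a point where $\dim U_k(0)$ is largest, and pick generators that form a basis there. They remain a basis near that point. Doing this for $k=0,\dots,d$ gives a nonempty open set $O$ on which each $U_k(0)$ has a fixed finite family of generators as a basis. In particular, these subspaces vary continuously on $O$.

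We claim that, after shrinking $O$, there is $\epsilon>0$ such that
\begin{equation}\label{sep}
\dist(\pi_k(0),U_{k-1}(0))\ge\epsilon\quad\text{on }O,\qquad k=1,\dots,d.
\end{equation}
For $k=1$, this follows from Step~2 and continuity. Suppose that it holds up to some $k<d$. If $\pi_{k+1}(0)\notin U_k(0)$ at some point of $O$, continuity gives the claim for $k+1$. It remains to exclude the case where $\pi_{k+1}(0)\in U_k(0)$ throughout $O$.

In that case, the coordinates of $\pi_{k+1}(0)$ in the chosen basis are continuous. After shrinking $O$, their moduli have sum at most some $M>0$. Modulo $U_{k-1}(0)$, only the generators that start from $\pi_k$ remain. By \eqref{idle}, we can prepend idle steps so that they all start at one time $-h$. Fix $\omega$. At every visit $t$ to $O$, we then have
\begin{equation}\label{lift}
\pi_{k+1}(t)\equiv\sum_{\T\subseteq(t-h,t]}a_\T\,\Phi_\T(t,t-h)\pi_k(t-h),
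\end{equation}
with $\sum|a_\T|\le M$. Here and below, $\equiv$ means equality modulo $U_{k-1}$ at the final time.

Choose visits $t_0<t_1<\cdots$ whose gaps are bounded and at least $\max(h,4M)$. Use \eqref{lift} at $t_1$, with idle steps on the rest of $(t_0,t_2]$. By \eqref{idle}, this represents
\[
\pi_{k+1}(t_2)+(t_2-t_1)\pi_k(t_2)
\]
as a combination of the vectors $\Phi_\T(t_2,t_0)\pi_k(t_0)$. Using \eqref{lift} at $t_2$ instead represents $\pi_{k+1}(t_2)$. The difference gives
\[
(t_2-t_1)\pi_k(t_2)\equiv\sum_{\T\subseteq(t_0,t_2]}a'_\T\,\Phi_\T(t_2,t_0)\pi_k(t_0),
\]
with $\sum|a'_\T|\le2M$. The term for $\T=\emptyset$ is congruent to $a'_\emptyset\pi_k(t_2)$. Move it to the left and divide by $t_2-t_1-a'_\emptyset$, which has modulus at least $2M$. We obtain a representation of $\pi_k(t_2)$ that uses only nonempty sets $\T$, with coefficients of total modulus at most one.

Repeat this on each interval $(t_{2j},t_{2j+2}]$ and compose the representations. Then
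\[
\pi_k(t_{2j})\equiv\sum_\T a''_\T\,\Phi_\T(t_{2j},t_0)\pi_k(t_0),\qquad\sum_\T|a''_\T|\le1.
\]
Each $\T$ in this sum has a contact in each of the intervals, so all are $B$-syndetic on $(t_0,t_{2j}]$ for one $B$ independent of $j$. By Step~1, the right side tends to zero. This contradicts \eqref{sep} for $k$, because $t_{2j}$ is a visit to $O$. The claim follows by induction.

\emph{Step 4: One level is never corrected.} By \eqref{on}, $\nu_k(0)\in U_k(0)$. The $d$ vectors $\nu_k(0)$ lie in the range of $K_0$, whose dimension is at most $b<d$. So one of them lies in the span of its predecessors, and hence in $U_{k-1}(0)$.

The $d$ sets $\{\omega\in O:\nu_k(0)\in U_{k-1}(0)\}$ are closed in $O$ and cover it. One of them therefore contains a nonempty open set $O'$. Fix its index $k$, fix $\omega$, and let $\T$ be the syndetic set of visits to $O'$. By \eqref{on} and \eqref{idle},
\[
\Phi_\T(t,0)\pi_k(0)\equiv\pi_k(t)\quad\text{for all }t\ge0.
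\]
The left side tends to zero. At the visits to $O'$, the right side has distance at least $\epsilon$ from $U_{k-1}(t)$, by \eqref{sep}. This contradiction proves that $b\ge d$.
\end{proof}

Theorem~\ref{lower} concerns receivers of the form \eqref{rec}. It does not cover nonlinear receivers, gains computed from the history of the links, or designs for one known value of $B$.

\section{Example}

The planar constant-velocity model used in \cite{iqbal} has
\[
F=\begin{bmatrix}I_2&\Delta I_2\\0&I_2\end{bmatrix},
\]
with sampling period $\Delta$, position $(x_1,x_2)$, and velocity $(x_3,x_4)$. Here $d=2$ and $n_u=0$. The two levels are position and velocity, with $S_1=S_2=I_2$. Each node broadcasts the components of its predicted position and predicted velocity along $(\cos t,\sin t)$. A node that measures $x_1$ can use
\[
\Gamma_i^c=\diag(1,0,1,0),\quad r^c_{i,t}=\Big[y_{i,t};\,0;\,\frac{y_{i,t}-y_{i,t-1}}{\Delta};\,0\Big],
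\]
and a node that measures $x_2$ is treated in the same way.

Suppose that each node measures one fixed position coordinate, and that both coordinates occur. Theorem~\ref{main} then gives \eqref{goal} whenever, for some $B$, the union of every $B$ consecutive graphs is connected. This takes two numbers per node and sample. With $L=20$, as in its simulations, the filter of \cite{iqbal} sends $90$. This comparison concerns message size and not accuracy. By Theorem~\ref{lower}, no reliable linear receiver can work with one number.

\section{Conclusion}

On deterministic sequences of undirected graphs, one broadcast of at most $n+1$ numbers per sample gives exponentially decaying bias and bounded mean-square error whenever bounded error at all nodes is achievable. Randomization is used only for exponentially unstable modes. Without such modes, the message size equals the size of the largest Jordan block on the unit circle, and this is the minimum for reliable linear receivers of the form \eqref{rec}. The construction needs a common clock, an exact Jordan basis, and fixed measurement matrices. We have not determined the minimum message size for exponentially unstable systems or for directed graphs.

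\end{document}
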